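# Steady-State Analysis of a Self-Adaptive Evolution Strategy on a High-Dimensional Robust Optimization Problem With Noise-Induced Multimodality

Claude

*Autonomous unpublished manuscript*

***Abstract*—The steady state of the self-adaptive $(\mu/\mu_I,\lambda)$ evolution strategy (ES) is determined for a robust optimization problem with noise-induced multimodality. The earlier analysis by Beyer and Sendhoff approximates one coordinate and takes the mutation strength and the residual distance from simulations. Here all state variables are obtained in closed form, and the formulas are proved for the stochastic algorithm with finite populations. The proofs require a large dimension $N$, a population at least proportional to $N$, parameters away from the bifurcation, and a bounded starting point off the unstable symmetry plane with mutation strength of order $N^{-1/2}$. Under these conditions, the ES with population size control converges with high probability to a deterministic point, which is computed up to $O(N^{-2})$. For every resampling size, including one, a single truncation ratio independent of the two function parameters places this point within $O(1/N)$ of the robust optimizer.**

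***Index Terms*—Evolution strategies, noise-induced multimodality, population size control, progress rate analysis, robust optimization, self-adaptation.**

## I. Introduction

Robust optimization looks for designs that perform well on average under random perturbations. An evolution strategy (ES) sees only the ranks of noisy evaluations, so its steady state can differ from the design with the best expected fitness, however large the population is. A test case for this effect is the function with noise-induced multimodality [1], [2]

$$f_2(\mathbf y)=-\frac{(y_{N-1}+\delta)^2+\sum_{i=1}^{N-2}y_i^2}{b+y_N^2}-y_N^2,\qquad \delta\sim\mathcal N(0,\varepsilon^2), \tag{1}$$

with $b,\varepsilon>0$. Its expectation is maximal at $\hat{\mathbf y}=(0,\dots,0,\pm\hat y_N)$, where $\hat y_N=\sqrt{(\varepsilon-b)_+}$. We write $L$ for the *loss*, the mean of $\kappa\ge1$ independent evaluations of $-f_2$.

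We study the algorithm of [3] in the form given in [1, Fig. 1]. Fix a truncation ratio $\vartheta\in(0,1)$, and let $\lambda=\lceil\mu/\vartheta\rceil$ and $\tau=N^{-1/2}$. From the state $(\mathbf y,\sigma)$, each of $\lambda$ offspring is drawn independently as

$$\tilde\sigma=\sigma e^{\tau\xi},\qquad \tilde{\mathbf y}=\mathbf y+\tilde\sigma\mathbf z,\qquad (\xi,\mathbf z)\sim\mathcal N(\mathbf 0,\mathbf I_{N+1}). \tag{2}$$

The next state $(\mathbf y',\sigma')$ is the arithmetic mean of the $\mu$ offspring with the smallest losses.

The optional *population size control* works as follows. Let $\ell_g$ be the mean loss of the offspring selected in generation $g$, and let $\ell_0$ be the mean of $\mu$ losses at the starting point. Set $\Delta_0=0$ and

$$\Delta_g=(1-1/N)\Delta_{g-1}+(\ell_g-\ell_{g-1})/N. \tag{3}$$

Whenever $N$ divides $g$ and $\Delta_g\ge0$, the value of $\mu$ is multiplied by four.

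Let $\Gamma_\kappa$ and $\gamma_\kappa$ be the distribution function and the density of $\chi^2_\kappa/\kappa$, and put

$$a:=\Gamma_\kappa^{-1}(\vartheta),\qquad \omega:=\frac{\vartheta}{4\gamma_\kappa(a)},\qquad u^2:=\sum_{i=1}^{N-2}y_i^2 . \tag{4}$$

The central result of Beyer and Sendhoff [1, eqs. (59), (70)] is the steady state relation

$$y_N^2\approx\Big(\sqrt{\varepsilon^2a+u^2+N\sigma^2}-b\Big)_+, \tag{5}$$

with $a$ replaced by an approximation when $\kappa>1$. It is the zero of an approximate progress rate for $\lambda\to\infty$, $N\to\infty$ and small $\sigma$. The values of $u$ and $\sigma$ have to be measured, and their calculation is posed in [1, Sec. IV] as the first two open problems. That the algorithm reaches this state is supported there by experiments.

This paper determines the missing quantities. With $\rho:=N/\mu$, the steady state is, to leading order,

$$\boxed{\begin{gathered}N\sigma^2=\varepsilon^2\omega,\qquad u^2=\rho\,\varepsilon^2\omega,\qquad y_{N-1}=0,\\ y_N^2=\Big(\varepsilon\sqrt{a+(1+\rho)\omega}-b\Big)_+ .\end{gathered}} \tag{6}$$

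Theorem 4 proves (6), with error bounds, for the stochastic algorithm. It also proves convergence under the control rule (3). It assumes that $N$ is large, that $\rho$ is bounded, and that the bifurcation of (6) is avoided. The starting point must be bounded, with $\sigma$ of order $N^{-1/2}$ and, in the bimodal case, with $y_N$ bounded away from zero.

The closest later work concerns quadratic functions with additive Gaussian noise. Beyer and Hellwig [5], [6] derived the steady state mutation strength and the effect of population control on the ellipsoid model, following Meyer-Nieberg's treatment of the sphere [4]. The relation $u^2=\rho N\sigma^2$ in (6) agrees with the scaling found in [4]. These analyses use approximate mean value equations, as do those of non-Gaussian noise on the sphere [7] and of large populations on the Rastrigin function [8].

Rigorous results are available for the infinite population limit and its connection with fitness quantiles [9], for one generation on noise-free quadratics [10], for local convergence without noise [11], and for the reliability of noisy comparisons [12]. None of them gives the steady state on (1).

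Section II develops progress rates for a class of problems containing (1) and derives the steady state. Section III treats resampling and the choice of $\vartheta$. The longer proofs are in the appendices. They follow the ODE method of stochastic approximation [13], applied to a few summary statistics of a high-dimensional process as in [14].

## II. Finite-Population Progress Rate Theory

### A. General Considerations

The first result holds for any noisy objective. Let $P(q;\mathbf y,\sigma)$ be the probability that one offspring (2) has loss at most $q$.

*Theorem 1 (Exact Representation of Selection):* Suppose that $P$ is continuous in $q$. Let $T$ be the $(\mu+1)$th smallest loss and $B:=P(T;\mathbf y,\sigma)$. Then $B\sim\mathrm{Beta}(\mu+1,\lambda-\mu)$. Given $T$, the selected offspring, taken in random order, are independent and have the law of one offspring conditioned on $L\le T$. Moreover,

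$$\begin{aligned}\mathrm E[\sigma'\mid T]&=\sigma e^{\tau^2/2}\,P(T;\mathbf y,\sigma e^{\tau^2})/B,\\ \mathrm E[\mathbf y'\mid T]&=\mathbf y+\sigma^2e^{2\tau^2}\,\nabla_{\mathbf y}P(T;\mathbf y,\sigma e^{2\tau^2})/B .\end{aligned} \tag{7}$$

The statements about order statistics are classical [15] and correspond to [1, Th. 1]. Formula (7) adds the mutation of $\sigma$, so that the single function $P$ governs all state variables. The factor $e^{\tau^2/2}$ is the known upward bias of log-normal mutation with arithmetic recombination [16].

### B. Expanding the Probabilities

Fix $k$ and split $\mathbf y=(\mathbf x,\mathbf v)\in\mathbb R^{N-k}\times\mathbb R^k$. We consider losses

$$L=\frac{\|\mathbf x\|^2+X(\mathbf v)}{W(\mathbf v)}, \tag{8}$$

where $X(\mathbf v)$ is random with jointly measurable distribution function $G(\cdot\,;\mathbf v)$. Neither $G$ nor $W$ depends on $N$. We assume the following.

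**(A)** $W$ is smooth, positive and bounded by a polynomial. There is a continuous function $X_\vartheta$ with $G(X_\vartheta(\mathbf v);\mathbf v)=\vartheta$. Near the graph of $X_\vartheta$, the function $G$ is smooth and $\partial_1G>0$.

No symmetry or moment condition is placed on the noise. Function (1) has the form (8) with $\mathbf v=(w,t):=(y_{N-1},y_N)$ and

$$W=b+t^2,\qquad X=Y_w+t^2W,\qquad Y_w:=\frac1\kappa\sum_{j=1}^\kappa(w+\delta_j)^2 .$$

It satisfies (A), because $Y_w$ is a scaled noncentral $\chi^2$ variable.

By rotational symmetry in $\mathbf x$, the ES is described by

$$Z=(U,s,\mathbf v):=(\|\mathbf x\|^2,N\sigma^2,\mathbf v)\in\mathcal Z:=[0,\infty)\times(0,\infty)\times\mathbb R^k .$$

We write $P(q;Z)$ accordingly. It is continuous in $q$ because $\|\tilde{\mathbf x}\|^2$ has a density. Define

$$\begin{gathered}F(q;Z):=G\big(qW(\mathbf v)-U-s;\mathbf v\big),\qquad Q(Z):=\frac{U+s+X_\vartheta(\mathbf v)}{W(\mathbf v)},\\ h(\mathbf v):=\partial_1G(X_\vartheta(\mathbf v);\mathbf v)/\vartheta .\end{gathered}$$

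Thus $Q$ is the $\vartheta$-quantile of $F$.

Constants $c,C>0$, and those in $O(\cdot)$, may depend on the problem, on $\vartheta$, and on the sets and parameters fixed in each statement. They never depend on $N$, $\mu$ or the generation. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

*Lemma 1:* Assume (A), and fix a compact set $K\subset\mathcal Z$ and an integer $m$. There are $\eta>0$ and a smooth function $F_1$ such that

$$P=F+F_1/N+O(N^{-2}) \tag{9}$$

for large $N$, uniformly for $Z\in K$ and $|q-Q(Z)|\le\eta$, together with all derivatives of order at most $m$. At $U=0$,

$$F_1=(2-k)s\,\partial_sF+3s^2\partial_s^2F+\tfrac s2\nabla^2_{\mathbf v}F, \tag{10}$$

where $\nabla_{\mathbf v}^2$ is the Laplacian.

### C. Derivation of the Progress Rates

Inserting (9) into (7) leads to the vector field

$$V^\rho(Z):=\Big(s(\rho-4hU),\quad s(1-4hs),\quad -shW\,\nabla_{\mathbf v}Q\Big). \tag{11}$$

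*Theorem 2 (Progress Rates With Error Bounds):* Assume (A), and fix a compact set $K\subset\mathcal Z$ and $\bar\rho>0$. For large $N$ there is a vector field $V_N$, independent of $\mu$, with $\|V_N-V^0\|_{C^1(K)}\le C/N$ and the following property. If $Z\in K$ and $\mu\ge N/\bar\rho$, one generation gives

$$Z'=M_\mu(Z)+R,\qquad M_\mu(Z):=Z+\frac{V_N(Z)}N+\Big(\frac s\mu,0,\mathbf 0\Big), \tag{12}$$

where, for every $p\ge2$,

$$|\mathrm E R|\le\frac C{N\mu},\qquad \|R\|_p\le\frac{C_p}{\sqrt{N\mu}} . \tag{13}$$

In particular, the expected change is $V^\rho(Z)/N+O(N^{-2})$. On the class (8), this replaces the limit statement [1, Th. 2] by an estimate for finite populations. It covers every state variable and also bounds the fluctuations.

At a zero of (11),

$$s=\frac1{4h},\qquad U=\rho s,\qquad \nabla_{\mathbf v}Q=\mathbf 0 . \tag{14}$$

The first equation balances the upward bias of $\sigma$ against selection. The last says that $\mathbf v$ is a critical point of a loss *quantile*, evaluated at the enlarged squared radius $U+s$.

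### D. Steady State Behavior

The next theorem shows that every linearly stable solution of (14) is a steady state of the stochastic algorithm.

*Theorem 3 (Steady State for Constant Population Size):* Assume (A). Let $\rho_*\ge0$, and let $Z^*$ be a zero of $V^{\rho_*}$ at which all eigenvalues of the Jacobian have negative real part. Let $Z^*(\rho)$ be the nearby zero of $V^\rho$, with $s$-component $s^*(\rho)$. Fix a compact subset $K$ of the basin of attraction of $Z^*$, a number $p\ge3$, and $\alpha\in(0,1/2)$.

There are $\delta_0,C,N_0$ such that the following holds if $N\ge N_0$, $\rho=N/\mu$ satisfies $|\rho-\rho_*|\le\delta_0$, and $Z^{(0)}\in K$. There is an event $\Omega$ of probability at least $1-C\mu^{-p}$ such that, for all $CN\ln\mu\le g\le\mu^p$,

$$|Z^{(g)}-Z^*(\rho)|\le C\,(N^{-1}+\mu^{-\alpha})\quad\text{on }\Omega, \tag{15}$$

$$\mathrm E[U^{(g)}\mid\Omega]=\frac N\mu\,s^*(\rho)\,\big(1+O(N^{-1}+\mu^{-\alpha})\big). \tag{16}$$

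The error in (16) is relative. It therefore identifies the decrease of $u^2$ with the population size even when $\mu$ is much larger than $N$.

Now return to $f_2$. Let $\hat a(w)$ be the $\vartheta$-quantile of $Y_w$ and put $A:=\hat a(w)+U+s$. Then $Q=A/W+t^2$, the function $h$ depends only on $w$, and the flow of (11) is

$$\begin{aligned}\dot w&=-sh\,\hat a'(w), & \dot s&=s(1-4hs),\\ \dot U&=s(\rho-4hU), & \dot t&=-2sh\,t\,(W-A/W).\end{aligned} \tag{17}$$

Since $\hat a(0)=\varepsilon^2a$ and $4h(0)=1/(\varepsilon^2\omega)$, the point (6) is an equilibrium:

$$\begin{gathered}Z^*(\rho)=\big(\rho s^*,\,s^*,\,0,\,t^*(\rho)\big),\qquad s^*=\varepsilon^2\omega,\\ t^*(\rho)=\Big(\varepsilon\sqrt{a+(1+\rho)\omega}-b\Big)_+^{1/2}.\end{gathered} \tag{18}$$

*Theorem 4 (Steady State and Convergence on $f_2$):* Fix $b,\varepsilon,\kappa,\vartheta$ and $\bar\rho>0$ such that one of the following holds:

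- **(I)** $b<\varepsilon\sqrt{a+\omega}$;
- **(II)** $b>\varepsilon\sqrt{a+(1+\bar\rho)\omega}$.

Fix $p\ge3$, $\alpha\in(0,1/2)$ and a compact set $K\subset\mathcal Z$, with $K\subset\{t>0\}$ in case (I). There are $C,N_0$ such that the following holds for all $N\ge N_0$, $Z^{(0)}\in K$ and initial $\mu\ge N/\bar\rho$.

1. If $\mu$ is kept constant, then (15) and (16) hold with $Z^*(\rho)$ given by (18), for an event $\Omega$ of probability at least $1-C\mu^{-p}$.
2. Under the control rule (3), with probability at least $1-C\mu^{-p}$, the population size tends to infinity and

$$\mathbf y^{(g)}\to(0,\dots,0,t_N),\qquad N(\sigma^{(g)})^2\to s_N\qquad(g\to\infty).$$

The limits are deterministic and satisfy $s_N=s^*+O(1/N)$ and $t_N=t^*(0)+O(1/N)$. In case (II), $t_N=0$.

Starts with $t<0$ are symmetric. Whenever $b\ne\varepsilon\sqrt{a+\omega}$, either (I) holds or (II) holds for small $\bar\rho$. In part 2 the dimension is fixed, and nothing is assumed about the times at which the population grows.

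The expansion (9) also gives the next order in $1/N$.

*Theorem 5 (Finite-Dimension Correction):* In case (I), the limit in Theorem 4 satisfies

$$t_N^2=\varepsilon\sqrt{a+\omega}-b-\frac{\varepsilon\omega}N\left[3\varepsilon+\frac{\frac54-\omega-4\omega\psi(a)+3\omega^2\psi'(a)}{2\sqrt{a+\omega}}\right]+O(N^{-2}), \tag{19}$$

where $\psi(x):=\gamma_\kappa'(x)/\gamma_\kappa(x)=(\kappa-2)/(2x)-\kappa/2$.

### E. Comparison With Published Simulations

For $N=40$, $b=1$, $\varepsilon=3$ and $\kappa=1$, it is reported in [1, Sec. I] that the ES comes close to $\hat y_N\approx1.41$ when $\vartheta\approx0.61$. At this ratio $a\approx0.739$ and $\omega\approx0.475$, and the predictions are as follows.

| Prediction | $y_N$ |
|---|---|
| (5) with $u=\sigma=0$ | 1.26 |
| (6) with $\rho=0$ | 1.52 |
| (19) without the remainder | 1.39 |

No measured quantity enters these values. The comparison is only a consistency check, because the theorems give no numerical bound on $N_0$ or on the remainder.

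## III. Resampling

### A. Motivation

Under the idealization $u,\sigma\to0$, the analysis in [1] gives the truncation ratio $0.683$ for $\kappa=1$ and $1/2$ for large $\kappa$. For other fixed ratios it gives an error of order $\kappa^{-1/2}$. By Theorem 4, $\sigma$ does not vanish. Its contribution turns out to be of the same order $\kappa^{-1/2}$, which changes both ratios.

### B. Steady State Behavior

*Corollary 1 (The Unbiased Truncation Ratio):* For every $\kappa\ge1$, the equation

$$a+\omega=1 \tag{20}$$

has exactly one solution $\vartheta_\kappa\in(0,1)$. It does not depend on $b$ or $\varepsilon$. For $\vartheta=\vartheta_\kappa$ and $\varepsilon\ne b$, the limit in Theorem 4, part 2, lies within $O(1/N)$ of a robust maximizer. If $\varepsilon>b$, no other ratio gives $t^*(0)=\hat y_N$.

*Proof:* From the form of $\gamma_\kappa$,

$$4\omega=\frac{\Gamma_\kappa(a)}{\gamma_\kappa(a)}=a\int_0^1x^{\kappa/2-1}e^{\kappa a(1-x)/2}\,dx .$$

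Hence $a+\omega$ increases continuously and strictly from $0$ to $\infty$ with $\vartheta$. Now compare (18) with $\hat y_N=\sqrt{(\varepsilon-b)_+}$. ∎

Solving (20) numerically gives the following values.

| $\kappa$ | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\vartheta_\kappa$ | 0.57 | 0.52 | 0.48 | 0.45 | 0.40 |

On $f_2$, resampling is thus not needed to remove the leading bias. These ratios rely on the form of (1) and on Gaussian $\delta$.

Next fix $\vartheta$ and $\varepsilon>b$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(\vartheta)$. The standard expansions of the $\chi^2$ quantile and density are

$$a=1+z\sqrt{2/\kappa}+O(\kappa^{-1}),\qquad \gamma_\kappa(a)=\sqrt{\kappa/2}\,\phi(z)\big(1+O(\kappa^{-1/2})\big).$$

Substitution into (18) gives the relative error of the $N\to\infty$ limit:

$$\frac{t^*(0)-\hat y_N}{\hat y_N}=\frac\varepsilon{\varepsilon-b}\,\frac1{\sqrt{8\kappa}}\left[z+\frac{\Phi(z)}{4\phi(z)}\right]+O(\kappa^{-1}). \tag{21}$$

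The second term in the bracket is due to self-adaptation and is absent from [1, eq. (75)]. The bracket is strictly increasing in $z$ and vanishes at $\vartheta_\infty\approx0.398$. At this fixed ratio the error is $O(1/\kappa)$, while at $\vartheta=1/2$ it remains of order $\kappa^{-1/2}$.

The bracket is about $0.005$ at $\vartheta=0.4$ and about $1.03$ at $\vartheta=0.7$. This is consistent with the experiments in [1, Figs. 8, 11, 12], where modest resampling worked well at the first ratio and poorly at the second.

## IV. Conclusion

For large dimensions and populations at least proportional to the dimension, the steady state of the self-adaptive ES on $f_2$ has been determined without empirical input. Under the hypotheses of Theorem 4, this answers the questions of [1] on the residual distance and the mutation strength. It also shows that the population-controlled algorithm converges with high probability, and it identifies the truncation ratio that removes the leading bias.

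Several questions remain open.

1. The starting state lies in a fixed compact set of the variables $Z$. Starts with $\sigma$ of order one, or with $u^2$ of order $N$, are not covered.
2. For constant $\mu$, the steady state is shown to persist for any polynomial number of generations. No invariant distribution is claimed.
3. The bifurcation point and populations with $\mu\ll N$ need different scalings.

## Appendix A: Exact Representation of Selection (Theorem 1)

*Proof:* Ties have probability zero, and $B$ is the $(\mu+1)$th order statistic of $\lambda$ uniform variables. Fix the set of selected indices, the index of rank $\mu+1$, and the loss $q$ of that offspring. This configuration occurs exactly when the $\mu$ designated offspring have $L\le q$ and the remaining $\lambda-\mu-1$ have $L>q$. This is a product event for independent offspring, which proves the conditional law.

Let $P_0$ be the analogue of $P$ without mutation of $\sigma$, so that $P(q;\mathbf y,\sigma)=\mathrm EP_0(q;\mathbf y,\tilde\sigma)$. Differentiating the Gaussian density gives

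$$\mathrm E[\tilde\sigma\mathbf z\,1_{L\le q}\mid\xi]=\tilde\sigma^2\nabla_{\mathbf y}P_0(q;\mathbf y,\tilde\sigma).$$

Apply the identity $\mathrm E[e^{j\tau\xi}H(\xi)]=e^{j^2\tau^2/2}\,\mathrm EH(\xi+j\tau)$ with $j=1$ to $\mathrm E[\tilde\sigma P_0]$ and with $j=2$ to $\mathrm E[\tilde\sigma^2\nabla_{\mathbf y}P_0]$. Setting $q=T$ and dividing by $B$ gives (7). ∎

## Appendix B: Progress Rates (Lemma 1 and Theorem 2)

*Proof of Lemma 1:* By compactness, it suffices to work near one point $(Q(Z_0),Z_0)$. Take $\mathbf x=(u,0,\dots,0)$ with $u\in\mathbb R$. Let $\boldsymbol\zeta$ be the last $k$ components of $\mathbf z$, and put $\chi=z_2^2+\dots+z_{N-k}^2$. In terms of

$$\mathbf e=(e_1,e_2,\mathbf e_3,e_4):=(\tau\xi,\ \tau z_1,\ \tau\boldsymbol\zeta,\ \tau^2\chi-1),$$

we have

$$\|\tilde{\mathbf x}\|^2=(u+\sqrt s\,e^{e_1}e_2)^2+se^{2e_1}(1+e_4),\qquad \tilde{\mathbf v}=\mathbf v+\sqrt s\,e^{e_1}\mathbf e_3,$$

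$$P=\mathrm E\,G\big(qW(\tilde{\mathbf v})-\|\tilde{\mathbf x}\|^2;\tilde{\mathbf v}\big).$$

Use a cutoff to write $G=G_1+G_2$, where $G_1$ is smooth with compact support, and $G_2$ is bounded and vanishes near $(X_\vartheta(\mathbf v_0);\mathbf v_0)$.

*The smooth part.* Each derivative of the $G_1$ integrand in $(q,u,s,\mathbf v,\mathbf e)$ is bounded by $Ce^{C|e_1|}(1+|\mathbf e|)^C$. Expand to third order in $\mathbf e$. The remainder has expectation $O(N^{-2})$.

The components of $\mathbf e$ are independent. Those of $(e_1,e_2,\mathbf e_3)$ are $\mathcal N(0,1/N)$, and

$$\mathrm Ee_4=-(k+1)/N,\qquad \mathrm Ee_4^2=2/N+O(N^{-2}).$$

All third moments are $O(N^{-2})$. This proves (9) for the $G_1$ part and for its derivatives in $(q,u,s,\mathbf v)$. At $u=0$, the four components contribute

$$2s\partial_sF+2s^2\partial_s^2F,\qquad s\partial_sF,\qquad \tfrac s2\nabla_{\mathbf v}^2F,\qquad -(k+1)s\partial_sF+s^2\partial_s^2F$$

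to $F_1$. Their sum is (10).

*The remaining part.* Given $\xi$, the triple $(qW(\tilde{\mathbf v})-\|\tilde{\mathbf x}\|^2,\tilde{\mathbf v},\tilde x_1)$ has density

$$\pi(r,\mathbf v',x_1)=\phi_{\tilde\sigma}(x_1-u,\mathbf v'-\mathbf v)\ \tilde\sigma^{-2}f_\chi\!\left(\frac{qW(\mathbf v')-x_1^2-r}{\tilde\sigma^2}\right).$$

Here $\phi_{\tilde\sigma}$ is the $\mathcal N(\mathbf 0,\tilde\sigma^2\mathbf I)$ density and $f_\chi$ is the density of $\chi$. Write the $G_2$ part as an integral against $\pi$, so that all derivatives in $(q,u,s,\mathbf v)$ fall on $\pi$.

For large $N$, a derivative of fixed order equals $\pi$ times a polynomial in $N$, $s^{-1}$, $\tilde\sigma^{\pm1}$, $\chi^{\pm1}$, $z_1$, $\boldsymbol\zeta$ and $W(\tilde{\mathbf v})$. This polynomial has $L^2$ norm at most $N^C$. The factor $G_2$ is nonzero only if $|\mathbf e|\ge c$, an event of probability $O(N^{-j})$ for every $j$. By the Cauchy–Schwarz inequality, the $G_2$ part and its derivatives are $O(N^{-2})$.

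*Derivatives in $U$.* All terms of (9) are even in $u$. For an even function $H$ and $U=u^2$, one has $\partial_UH=\frac12\int_0^1H''(xu)\,dx$. Thus $2m$ derivatives in $u$ control $m$ derivatives in $U$, also at $U=0$. ∎

*Proof of Theorem 2:* Apply Lemma 1 on a slightly larger compact set. By the implicit function theorem, there is $\eta_1>0$ such that $P(q;Z)=\theta$ has a unique solution $q_N(\theta,Z)$ for $|\theta-\vartheta|\le\eta_1$. It differs from the $\theta$-quantile of $F$ by $O(1/N)$ in $C^2$. Define

$$\begin{aligned}\beta_\sigma&=N\big[e^{1/(2N)}P(q_N;U,se^{2/N},\mathbf v)/\theta-1\big],\\ \beta_x&=2se^{2/N}\,\partial_UP(q_N;U,se^{4/N},\mathbf v)/\theta,\\ \boldsymbol\beta_v&=se^{2/N}\,\nabla_{\mathbf v}P(q_N;U,se^{4/N},\mathbf v)/\theta .\end{aligned} \tag{22}$$

Since $P(q_N;Z)=\theta$, Lemma 1 gives

$$(\beta_\sigma,\beta_x,\boldsymbol\beta_v)=\Big(\tfrac12+\tfrac{2s}\theta\partial_sF,\ \tfrac{2s}\theta\partial_UF,\ \tfrac s\theta\nabla_{\mathbf v}F\Big)+O(1/N)$$

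in $C^2$ with respect to $(\theta,Z)$, where $F$ is evaluated at its $\theta$-quantile. At $\theta=\vartheta$ we have $\partial_sF=\partial_UF=-\vartheta h$ and $\nabla_{\mathbf v}F=-\vartheta hW\nabla_{\mathbf v}Q$. Define $V_N(\theta,Z)$ by

$$Z+\frac{V_N(\theta,Z)}N=\Big(U(1+\beta_x/N)^2,\ s(1+\beta_\sigma/N)^2,\ \mathbf v+\boldsymbol\beta_v/N\Big), \tag{23}$$

and set $V_N(Z):=V_N(\vartheta,Z)$. Then $V_N(\theta,Z)$ is bounded in $C^2$, and $V_N=V^0+O(1/N)$ in $C^1$.

*The threshold.* The beta law of $B$ gives

$$|\mathrm EB-\vartheta|\le C/\mu,\qquad \|B-\vartheta\|_p\le C_p\mu^{-1/2},\qquad \mathrm E[1/B]=\lambda/\mu .$$

The event $\mathcal G=\{|B-\vartheta|\le\eta_1\}$ therefore fails with probability $O(\mu^{-j})$ for every $j$. By Taylor's formula, $(V_N(B,Z)-V_N(Z))1_{\mathcal G}$ has mean $O(1/\mu)$ and $L^p$ norm $O(\mu^{-1/2})$.

*Sampling errors.* Let $r_\sigma,\mathbf r_x,\mathbf r_v$ be the deviations of $\sigma'/\sigma,\mathbf x',\mathbf v'$ from their conditional means given $T$. By Theorem 1, each is an average of $\mu$ conditionally independent centered terms.

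Any offspring quantity $H$ satisfies $\mathrm E[|H|^p\mid L\le q]\le\mathrm E|H|^p/P(q;Z)$. The Marcinkiewicz–Zygmund inequality, whose constant in Euclidean space is independent of the dimension, then bounds the $L^p$ norm of the centered average by $C_p\|H\|_p\,\mu^{-1/2}$.

Let $\mathbf z_x$ be the first $N-k$ components of $\mathbf z$. The quantities $e^{\tau\xi}-1$, $\tilde\sigma\boldsymbol\zeta$ and $\tilde\sigma\,\mathbf x\cdot\mathbf z_x$ have $L^p$ norms $O(N^{-1/2})$, and $\tilde\sigma\mathbf z_x$ has $L^p$ norm $O(1)$. Hence, in every $L^p$,

$$r_\sigma,\ \mathbf r_v,\ \mathbf x\cdot\mathbf r_x=O\big((N\mu)^{-1/2}\big),\qquad \|\mathbf r_x\|^2=O(1/\mu). \tag{24}$$

On $\mathcal G$, formula (7) shows that $Z'$ equals (23) at $\theta=B$ plus

$$\Big(2(1+\beta_x/N)\,\mathbf x\cdot\mathbf r_x+\|\mathbf r_x\|^2,\ \ 2s(1+\beta_\sigma/N)r_\sigma+sr_\sigma^2,\ \ \mathbf r_v\Big).$$

The linear terms have conditional mean zero, and $\mathrm Er_\sigma^2=O(1/(N\mu))$.

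It remains to find the mean of $\|\mathbf r_x\|^2$. Put $H=\|\tilde\sigma\mathbf z_x\|^2-s$, so that $\mathrm EH=O(1/N)$ and $\|H\|_2=O(N^{-1/2})$. Since $G$ is bounded, and Lipschitz near the graph of $X_\vartheta$,

$$\big\|G(qW(\tilde{\mathbf v})-\|\tilde{\mathbf x}\|^2;\tilde{\mathbf v})-F(q;Z)\big\|_2=O(N^{-1/2})$$

for $|q-Q(Z)|\le\eta$. The Cauchy–Schwarz inequality gives $\mathrm E[H1_{L\le q}]=O(1/N)$. Therefore, on $\mathcal G$,

$$\mathrm E[\|\mathbf r_x\|^2\mid T]=\frac{s+O(1/N)-U\beta_x^2/N^2}{\mu}=\frac s\mu+O\Big(\frac1{N\mu}\Big).$$

Finally, Jensen's inequality and the conditional moment bound above show that all moments of $Z'$ are bounded. The complement of $\mathcal G$ thus contributes $O(\mu^{-j})$ for every $j$. Since $1/\mu\le\bar\rho/N$, these estimates give (13). ∎

## Appendix C: Constant Population Size (Theorem 3)

*Proof:* Call a block of $N$ consecutive generations an *epoch*.

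*Step 1: Contraction.* By Lyapunov's theorem, there is an inner product with $\langle\mathbf d,DV^{\rho_*}(Z^*)\mathbf d\rangle\le-3c|\mathbf d|^2$ for all $\mathbf d$. Let $\mathcal D$ be the intersection of $\mathcal Z$ with a small closed ball of radius $r_0$ about $Z^*$ in this norm. It is convex.

For small $\delta_0$ and large $N$, the $C^1$ estimate of Theorem 2 shows that $M_\mu$ has Lipschitz constant at most $1-c/N$ on $\mathcal D$. After decreasing $\delta_0$, we also have $|M_\mu(Z^*)-Z^*|\le cr_0/(2N)$. By (23), $M_\mu$ preserves $U\ge0$. It follows that $M_\mu$ maps $\mathcal D$ into itself and

$$|M_\mu^N(Z)-Z^*|\le\tfrac12(1+e^{-c})r_0<r_0\qquad(Z\in\mathcal D). \tag{25}$$

Let $Z_{N,\mu}$ be the unique fixed point in $\mathcal D$. The map $M_\mu$ moves $Z^*(\rho)$ by $O(N^{-2})$, so

$$|Z_{N,\mu}-Z^*(\rho)|\le C/N . \tag{26}$$

If $\rho_*=0$, all of this includes $\mu=\infty$, where the term $s/\mu$ in (12) is absent.

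*Step 2: One epoch.* Suppose that the orbit $\bar Z_i=M_\mu^i(Z^{(0)})$, $0\le i\le N$, lies in a fixed compact set. Let $K_2$ be a compact convex neighborhood of that set in $\mathcal Z$, and let $i_*$ be the first time the ES leaves $K_2$. Let $S_i$ be the sum of the remainders $R$ in the first $\min(i,i_*)$ generations.

Split each remainder into its conditional mean and a martingale difference. By (13) and the Doob and Burkholder inequalities,

$$\Big\|\max_{i\le N}|S_i|\Big\|_p\le C/\mu+C_p\mu^{-1/2}.$$

The discrete Gronwall inequality gives $|Z^{(i)}-\bar Z_i|\le C\max_{l\le N}|S_l|$ for $i\le\min(N,i_*)$. If $i_*\le N$, this forces $\max_{l\le N}|S_l|\ge c$. Consequently

$$\mathcal E:=\min\Big(1,\max_{i\le N}|Z^{(i)}-\bar Z_i|\Big)\quad\text{satisfies}\quad\|\mathcal E\|_p\le C_p\mu^{-1/2}. \tag{27}$$

Say that a *failure* occurs when the deviation within an epoch exceeds $\mu^{-\alpha}$. Its conditional probability is $O(\mu^{-j})$ per epoch, for every $j$. Let $\Omega_g$ be the event that no failure has occurred up to generation $g$.

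*Step 3: Approach and persistence.* Compact subsets of the basin are attracted uniformly. Choose an integer $j_0$ such that the flow of $V^{\rho_*}$ takes $K$ to within $r_0/2$ of $Z^*$ at time $j_0$.

The map $M_\mu$ is an Euler step of length $1/N$ for a field within $O(\delta_0+1/N)$ of $V^{\rho_*}$. For small $\delta_0$ and large $N$, Gronwall's inequality shows that a run without failure stays in a fixed compact set for $j_0$ epochs and then lies in $\mathcal D$. By (25), every later epoch starts in $\mathcal D$ as long as no failure occurs. Both conclusions remain true if $\mu$ changes between epochs, subject to $|N/\mu-\rho_*|\le\delta_0$.

For constant $\mu$, put $d_j=|Z^{(jN)}-Z_{N,\mu}|$. Before a failure, and for $j\ge j_0$,

$$d_{j+1}\le e^{-c}d_j+\mathcal E_j, \tag{28}$$

and the distance during that epoch is at most $d_j+\mathcal E_j$. Take $\Omega=\Omega_{\lceil\mu^p\rceil}$. A union bound gives $\Pr(\Omega^c)=O(\mu^{-p-6})$, and (26) and (28) give (15). Taking expectations in (28) and using (27) also yields

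$$\mathrm E\big[|Z^{(g)}-Z_{N,\mu}|\,1_{\Omega_g}\big]\le C\mu^{-1/2}\qquad(g\ge CN\ln\mu). \tag{29}$$

*Step 4: The residual distance.* Put $\nu=N^{-1}+\mu^{-\alpha}$. By (23), the first component of $V_N$ is $U(-4hs+O(1/N))$. On $\Omega_g$ with $g\ge CN\ln\mu$, we have $4hs=1+O(\nu)$ and $s=s^*(\rho)(1+O(\nu))$. Hence $u_g:=\mathrm E[U^{(g)}1_{\Omega_g}]$ satisfies

$$u_{g+1}=\Big(1-\frac{1+O(\nu)}N\Big)u_g+\frac{s^*(\rho)}\mu\,(1+O(\nu))$$

for $g<\mu^p$. The last error term absorbs (13) and the contribution of $\Omega_g\setminus\Omega_{g+1}$, which is $O(\mu^{-3})$ by the Cauchy–Schwarz inequality. After another $CN\ln\mu$ generations, $u_g=\rho s^*(\rho)(1+O(\nu))$. Replacing $\Omega_g$ by $\Omega$ changes this by $O(\mu^{-p-6})$, which proves (16). ∎

## Appendix D: Steady State and Convergence on $f_2$ (Theorem 4)

Let $\mathcal B=\mathcal Z\cap\{t>0\}$ in case (I), and $\mathcal B=\mathcal Z$ in case (II).

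*Lemma 2:* Let $K\subset\mathcal B$ be compact, and let $\rho(\cdot)$ be piecewise constant with values in $[\rho_1,\rho_2]\subset[0,\bar\rho]$. Solutions of (17) starting in $K$ stay in a compact subset of $\mathcal B$ and approach

$$\mathcal A=\{w=0,\ s=s^*,\ \rho_1s^*\le U\le\rho_2s^*,\ t^*(\rho_1)\le t\le t^*(\rho_2)\}.$$

Both statements are uniform in the start and in $\rho(\cdot)$. For each $\rho\in[0,\bar\rho]$, the Jacobian at $Z^*(\rho)$ has negative eigenvalues.

*Proof:* The variable $\kappa Y_w/\varepsilon^2$ is noncentral $\chi^2_\kappa$ with noncentrality $\kappa w^2/\varepsilon^2$. The derivative of its distribution function in the noncentrality is minus the noncentral $\chi^2_{\kappa+2}$ density. Thus $\hat a'(w)/w$ is smooth and positive.

It follows that $|w|$ decreases, so $h$ stays between positive constants. The linear equation $\frac{d}{d\tau'}(1/s)=4h-1/s$, with $\tau'$ the flow time, gives the same for $s$. Hence $w\to0$ exponentially, and then $s\to s^*$. The linear equation for $U$ shows that $U$ is bounded and approaches $[\rho_1s^*,\rho_2s^*]$. Therefore $A$ is bounded and approaches $[A_1,A_2]$, where $A_i=\varepsilon^2(a+(1+\rho_i)\omega)$. All these bounds are uniform.

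The derivative of $\ln|t|$ is $-2sh(W^2-A)/W$. It is negative for large $|t|$ and bounded for bounded $|t|$. In case (II), $A_2<b^2$, so $t$ eventually decays at a uniform exponential rate. In case (I), $A_1>b^2$. For any fixed small margin, the derivative is eventually bounded below by a positive constant when $W^2$ is below $A_1$ by that margin. It is bounded above by a negative constant when $W^2$ exceeds $A_2$ by that margin. This proves the first two assertions.

In the order $(w,s,U,t)$, the Jacobian at $Z^*(\rho)$ is lower triangular. Its first three diagonal entries are $-\hat a''(0)/4$, $-1$ and $-1$. The last is $-2t^*(\rho)^2$ in case (I) and $-(b^2-A)/(2b)$ in case (II). ∎

*Proof of Theorem 4:* By Lemma 2 with $\rho_1=\rho_2$, Theorem 3 applies at every $\rho_*\in[0,\bar\rho]$. Covering this interval by finitely many of the resulting neighborhoods proves part 1.

For part 2, take $\alpha=1/4$ and note that $\mu$ is constant during each epoch. We extend the notion of failure to include any generation with $|B-\vartheta|>\eta_1$. We also include the event that $\ell_0$ exceeds its mean by more than one. The conditional failure probability per epoch is still $O(\mu^{-j})$ for every $j$.

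*Step 1: Confinement.* Use Lemma 2 with $[\rho_1,\rho_2]=[0,\bar\rho]$, and enlarge $K$ to contain a neighborhood of $\mathcal A$. There is an integer time at which all solutions from $K$ lie in a strictly smaller neighborhood of $\mathcal A$, whatever $\rho(\cdot)$ is.

By Gronwall's inequality, a run without failure returns to $K$ after that number of epochs, provided $N$ is large. Repeating the argument confines the run to a compact set $K'\subset\mathcal B$ until a failure occurs. Before a failure we also have $0\le\ell_g\le C$, because $\ell_g\le T=q_N(B,Z^{(g-1)})$ for $g\ge1$. From now on, Appendix C is applied to $K'$, again with a finite cover of $[0,\bar\rho]$.

*Step 2: The mean selected loss.* Define

$$J(\theta,Z):=\mathrm E[L\mid L\le q_N(\theta,Z)]=\frac1\theta\int_0^\theta P^{-1}(x;Z)\,dx .$$

For $|\theta-\vartheta|\le\eta_1$, with $\eta_1$ small,

$$c\le\partial_\theta J\le C,\qquad |J(\theta,Z)-J(\theta,\bar Z)|\le C|Z-\bar Z| \tag{30}$$

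on compact sets. Indeed, $\partial_\theta J=\theta^{-2}\int_0^{q_N}P\,dq$. Here $q_N$ is bounded, and by Lemma 1 we have $P\ge\vartheta/2$ on an interval of fixed length to the left of $q_N$.

For the second bound, it suffices to couple the two offspring losses at $L^1$ distance $O(|Z-\bar Z|)$. When $s$ or $\mathbf v$ changes, use the same Gaussian variables. The derivatives of $L$ in these parameters have bounded expectations, by the formulas in Appendix B. When $U$ changes, $L$ is stochastically monotone in $U$, and its mean changes by at most $|U-\bar U|/b$. The quantile coupling then gives the bound.

*Step 3: The control rule fires.* We claim that from the start of any epoch before a failure, the following has conditional probability at least $c>0$: within $j_1=\lceil C\ln\mu\rceil$ epochs, either $\mu$ increases or a failure occurs.

To prove this, freeze $\mu$ for these epochs. The frozen run agrees with the true one until the first increase. Put $\bar\ell_0=\ell_0$ and $\bar\ell_g=(1-1/N)\bar\ell_{g-1}+\ell_g/N$. Induction in (3) gives $\Delta_g=(\ell_g-\bar\ell_{g-1})/N$, so the test succeeds exactly when $\ell_g\ge\bar\ell_{g-1}$.

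By Theorem 1,

$$\ell_g=J(B,Z^{(g-1)})+r_g .$$

Given the past and $T$, with $|B-\vartheta|\le\eta_1$, the term $r_g$ is centered and has variance at most $C/\mu$.

Set $\ell^*=J(\vartheta,Z_{N,\mu})$. By (29) and (30), $\mathrm E[|\ell_g-\ell^*|1_{\Omega_g}]\le C\mu^{-1/2}$ throughout the second half of the $j_1$ epochs. Earlier losses are bounded, and their total weight in the final average $\bar\ell$ is $O(\mu^{-1/2})$.

Let $g$ now be the last of these generations. By Markov's inequality, with probability at least $1/2$, either a failure has occurred or

$$|\bar\ell_{g-1}-\ell^*|+|Z^{(g-1)}-Z_{N,\mu}|\le C_1\mu^{-1/2}.$$

Consider the second case. By Chebyshev's inequality, choose $C_2$ so that $|r_g|\le C_2\mu^{-1/2}$ has conditional probability at least $1/2$. By (30), for a sufficiently large constant $C_3$, the test then succeeds whenever

$$C_3\mu^{-1/2}\le B-\vartheta\le\eta_1 .$$

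The law of $B$ does not depend on the past, and $\sqrt\mu\,(B-\vartheta)$ has a nondegenerate normal limit. So this event has probability bounded below for large $\mu$. The claim follows.

*Step 4: Convergence.* Let $\mu$ denote the initial size. By Step 3, the expected number of epochs begun at size $\mu_i=4^i\mu$ before a failure is at most $C\ln\mu_i$. Summing the conditional failure probabilities, the probability that a failure ever occurs is at most

$$C\sum_{i\ge0}\mu_i^{-p-1}\ln\mu_i\le C\mu^{-p}.$$

Almost surely on the complementary event, each size is used for only finitely many epochs. The size $\mu^{(j)}$ in epoch $j$ then tends to infinity.

Step 3 of Appendix C, with $\rho_*=0$, shows that all sufficiently late epochs start in $\mathcal D$. Since $|M_\mu-M_\infty|\le C/\mu$, the distances $d_j$ to $Z_{N,\infty}$ satisfy

$$d_{j+1}\le e^{-c}d_j+CN/\mu^{(j)}+(\mu^{(j)})^{-1/4}.$$

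Thus $d_j\to0$, and the distance within the epochs tends to zero as well.

By (26), $Z_{N,\infty}=Z^*(0)+O(1/N)$. Its $U$-component solves $U=U(1+\beta_x/N)^2$ with $\beta_x$ near $-1/2$, so it is zero. The map $M_\infty$ commutes with the reflections of $w$ and of $t$. Uniqueness of the fixed point in $\mathcal D$ gives $w=0$, and also $t=0$ in case (II). ∎

## Appendix E: Finite-Dimension Correction (Theorem 5)

*Proof:* Write $P(q;s,t)$ for $P$ at $U=w=0$. By (22), the fixed point satisfies

$$P(q;s,t)=\vartheta,\qquad e^{1/(2N)}P(q;se^{2/N},t)=\vartheta,\qquad \partial_tP(q;se^{4/N},t)=0 . \tag{31}$$

Let $G_0$ be the distribution function of $Y_0$, and put

$$m=(q+b)/2,\qquad D=t^2+b-m,\qquad x=m^2-s .$$

Then $F=G_0(x-D^2)$. By Theorem 4, $D=O(1/N)$, $x=\varepsilon^2a+x_1/N$ and $s=s^*+s_1/N$, with $x_1$ and $s_1$ bounded.

The noncentrality derivative used in Lemma 2 gives $\frac12\partial_w^2\Pr(Y_w\le x)=-xG_0'(x)/\varepsilon^2$ at $w=0$. With $\Psi=G_0''/G_0'$, formulas (9) and (10) become

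$$P=G_0(x-D^2)+\frac{G_0'(x)}N\Big[3s^2\Psi(x)-s\Big(\frac x{\varepsilon^2}+4t^2+2D\Big)+O(D^2)\Big]+O(N^{-2}). \tag{32}$$

The $O(D^2)$ term is a smooth multiple of $D^2$, and (32) may be differentiated.

Below, all coefficients are evaluated at the limit point, and $\Lambda:=a+4t^*(0)^2$. The third equation of (31) reads $-4tG_0'\,(D+3s^*/N)=O(N^{-2})$. Since $t^*(0)>0$,

$$D=-3s^*/N+O(N^{-2}).$$

The first equation gives

$$x_1=s^*\Lambda-3s^{*2}\Psi+O(1/N).$$

By the midpoint rule in $\ln s$, the second equation says that $-s\,\partial_s\ln P=1/4+O(N^{-2})$ at $se^{1/N}$, with $q$ and $t$ fixed. Put $H=G_0'/G_0$, so that $H'=H(\Psi-H)$ and $s^*H=1/4$. Differentiate (32) and substitute $x_1$. At $se^{1/N}$ this gives

$$-\partial_s\ln P=H\Big[1-\frac1N\Big(7s^*\Psi-\frac14-3s^{*2}\Psi'-\Lambda+\omega\Big)\Big]+O(N^{-2}).$$

Multiplying by $se^{1/N}$ and equating the result to $1/4$ yields

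$$s_1/s^*=7s^*\Psi-3s^{*2}\Psi'-\Lambda+\omega-\tfrac54+O(1/N).$$

Since $s^*\Psi=\omega\psi(a)$ and $s^{*2}\Psi'=\omega^2\psi'(a)$,

$$x_1+s_1=\varepsilon^2\omega\Big(4\omega\psi(a)-3\omega^2\psi'(a)+\omega-\tfrac54\Big)+O(1/N).$$

Substitution into $t^2=\sqrt{x+s}-b+D$ gives (19). ∎

## References

[1] H.-G. Beyer and B. Sendhoff, "Toward a steady-state analysis of an evolution strategy on a robust optimization problem with noise-induced multimodality," *IEEE Trans. Evol. Comput.*, vol. 21, no. 4, 2017.

[2] H.-G. Beyer and B. Sendhoff, "Functions with noise-induced multimodality: A test for evolutionary robust optimization—properties and performance analysis," *IEEE Trans. Evol. Comput.*, vol. 10, no. 5, pp. 507–526, 2006.

[3] H.-G. Beyer and B. Sendhoff, "Evolution strategies for robust optimization," in *Proc. WCCI*, 2006, pp. 4489–4496.

[4] S. Meyer-Nieberg, "Self-adaptation in evolution strategies," Ph.D. dissertation, Univ. of Dortmund, 2007.

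[5] H.-G. Beyer and M. Hellwig, "Analysis of the pcCMSA-ES on the noisy ellipsoid model," in *Proc. GECCO*, 2017, pp. 689–696.

[6] M. Hellwig and H.-G. Beyer, "On the steady state analysis of covariance matrix self-adaptation evolution strategies on the noisy ellipsoid model," *Theor. Comput. Sci.*, vol. 832, 2020.

[7] D. V. Arnold and H.-G. Beyer, "A general noise model and its effects on evolution strategy performance," *IEEE Trans. Evol. Comput.*, vol. 10, no. 4, 2006.

[8] A. Omeradzic and H.-G. Beyer, "Convergence properties of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function," in *Proc. FOGA*, 2023.

[9] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen, "Information-geometric optimization algorithms: A unifying picture via invariance principles," *J. Mach. Learn. Res.*, vol. 18, 2017.

[10] Y. Akimoto, A. Auger, and N. Hansen, "Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions," *Theor. Comput. Sci.*, vol. 832, 2020.

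[11] A. Gissler, "Linear convergence of evolution strategies to local minima by coupling with quadratic models," arXiv:2611.32263, 2026.

[12] D. Morinaga and Y. Akimoto, "Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search," arXiv:2401.14014, 2024.

[13] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

[14] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

[15] H. A. David and H. N. Nagaraja, *Order Statistics*, 3rd ed. Wiley, 2003.

[16] N. Hansen, "An analysis of mutative $\sigma$-self-adaptation on linear fitness functions," *Evol. Comput.*, vol. 14, no. 3, 2006.
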